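# Limits of Generalized Bregman Surrogate Algorithms for Convex Problems in Low Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman-surrogate algorithms have a universal guarantee: if the initial optimality gap is at most $B$, one of the first $T+1$ iterates has generalized Bregman error at most $B/(T+1)$. In Euclidean geometry, convexity permits a faster rate, and so does working in the plane. This paper shows that in Bregman geometry the two together need not help. We construct one smooth, strictly convex kernel on a half-plane for which the minimax error over convex, relatively smooth objectives is exactly $B/(T+1)$ in the worst case over starting points, and is asymptotic to $B/T$ from one fixed starting point. Competing algorithms may be randomized, know the kernel, and observe all derivatives at $T$ points. In one dimension the minimax error is exponentially small for every smooth, strictly convex kernel. For the cumulant function of the normal family, with inverse step size $\rho\le B$, it has order $\min\{B/T,B^2/(\rho T^2)\}$ up to logarithmic factors. We also show that the convergence theory for convex objectives does not extend to nondifferentiable auxiliary functions. For separable ones the comparison constant has a threshold at one, and in general no value of it suffices.

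## 1. Introduction

Many estimation procedures minimize an objective $f$ by solving a sequence of easier problems. She, Wang and Jin [17] observed that mirror descent, iterative thresholding, DC programming and local linear approximation share the form

$$
\beta^{(t+1)}\in\arg\min_\beta\ g(\beta;\beta^{(t)}),\qquad g(\beta;\gamma)=f(\beta)+\Delta_\psi(\beta,\gamma),\tag{1}
$$

where $\Delta_\psi$ is a generalized Bregman function (GBF). Their Theorem 2 bounds an averaged GBF error by the initial gap divided by $T+1$, with no convexity assumption. Related bounds are known for Bregman proximal gradient methods [2] and for the EM algorithm [13].

A bound of this generality might be expected to improve on easier problems. For the Euclidean kernel it does. Convexity allows the rate $O(1/T^2)$ in every dimension [11], and in the plane the rate $1/T$ can be beaten without convexity [4, 10, 18]. The matching lower bound of [5] uses nonconvex objectives whose dimension grows with $T$.

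Less is known for other kernels. The worst-case analyses of DC programming in [1] and of mirror descent with logarithmic barriers in [20] concern a given algorithm. The closest result for a class of algorithms is that of Dragomir, Taylor, d'Aspremont and Bolte [8], who show that the $1/T$ function-value rate cannot be improved under relative smoothness. Their bound is in terms of the initial Bregman distance. Its dimension grows with $T$, its kernel is built together with the objective, and its algorithms form linear combinations of gradients and mirror maps.

We prove that the bound of [17] is optimal, **including its constant, for convex objectives in two variables**. The kernel is fixed and known to the algorithm, which may be randomized and may use derivatives of every order. Two is the least dimension in which this can happen. We also find the rate, up to logarithms, for the kernel of the normal family with unknown mean and variance.

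The proof borrows two ideas. Hiding a minimizer in nested intervals goes back to Nemirovski and Yudin [14]. Hamilton and Moitra [9] and Criscitiello and Boumal [7] showed that negative curvature obstructs acceleration for geodesically convex functions, and [7] hides information with bump functions. Our objectives are convex in the ordinary sense. The new steps are a lifting that turns each factor of accuracy on a line into an additive gain in the plane, and a kernel on which one query reveals asymptotically no more than one surrogate step achieves.

A second question is particular to the GBF framework, which allows $\psi$ to have kinks. The function-value and linear-rate results of [17], Propositions 1 and 2, assume that $\psi$ is differentiable. We show that both fail without this assumption, and locate the threshold at which convergence returns for separable $\psi$.

Section 2 introduces the error measure and the kernels. Section 3 gives the minimax results, and Section 4 treats nondifferentiable auxiliary functions. Section 5 summarizes. All proofs are in the Appendix.

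**Notation.** The letters $C,c$ denote positive universal constants that may change between occurrences. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Smooth means infinitely differentiable.

## 2. Basics of the error measure and the kernels

### 2.1. Generalized Bregman error

Let $\delta\psi(\gamma;h)$ be the one-sided directional derivative. Following [17], put

$$
\Delta_\psi(\beta,\gamma)=\psi(\beta)-\psi(\gamma)-\delta\psi(\gamma;\beta-\gamma),\qquad 2\bar\Delta_\psi(\beta,\gamma)=\Delta_\psi(\beta,\gamma)+\Delta_\psi(\gamma,\beta).
$$

For differentiable convex $\psi$ we also write $D_\psi$ for $\Delta_\psi$.

A *kernel* is a smooth, strictly convex function $\varphi$ on an open convex set $\Omega$. For $\rho>0$, let $\mathcal F(\rho\varphi)$ consist of the smooth convex functions $f$ on $\Omega$ with compact sublevel sets for which $\psi=\rho\varphi-f$ is convex. With this $\psi$, iteration (1) is mirror descent with step size $1/\rho$. The surrogate $g(\cdot;\beta)$ is strictly convex and majorizes $f$, so it has a unique minimizer $\beta^+$. The error in [17, Theorem 2] is

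$$
G_f(\beta)=(2\bar\Delta_\psi+\Delta_f)(\beta,\beta^+).
$$

**Lemma 1.** *For $f\in\mathcal F(\rho\varphi)$,*

$$
G_f(\beta)=f(\beta)-f(\beta^+)\ \ge\ R_f(\beta):=f(\beta)-g(\beta^+;\beta)=\rho D_\varphi(\beta,\beta^+).
$$

All our lower bounds hold for the smaller error $R_f$.

**Definition 1.** A *$T$-query algorithm* selects points $\gamma^{(0)},\dots,\gamma^{(T)}\in\Omega$. Each point may depend on a random seed and on the value and all derivatives of $f$ at the earlier points. The algorithm knows $\varphi,\rho,T$, a starting point $\beta^{(0)}$ and a number $B$. Its computation is unrestricted. The *minimax error* is

$$
\mathcal E_T(\rho\varphi,\beta^{(0)},B)=\inf_{\text{algorithms}}\ \sup_{\substack{f\in\mathcal F(\rho\varphi)\\ f(\beta^{(0)})-\min f\le B}}\ \mathbb E\min_{0\le t\le T}G_f(\gamma^{(t)}).
$$

Mirror descent is a $T$-query algorithm. Telescoping Lemma 1 recovers the bound of [17]:

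$$
\mathcal E_T(\rho\varphi,\beta^{(0)},B)\le \frac{B}{T+1}.\tag{2}
$$

### 2.2. Examples of kernels

Our planar kernels are defined on $\Omega=\{(a,b):a>0\}$ by

$$
\varphi(a,b)=a\Phi(z)+\Gamma(a),\qquad z=b/a,\qquad \Gamma'(a)=-\eta(a)/a.\tag{3}
$$

Here $\Phi$ is smooth and strictly convex, and $\eta$ is smooth, positive, bounded and nonincreasing. The first term is convex, and strictly so on lines where $a$ is constant. Since $\Gamma$ is strictly convex, $\varphi$ is a kernel.

**Example 1 (Normal family).** Taking $\Phi(z)=z^2/2$ and $\eta\equiv1/2$ gives

$$
\varphi_{\mathrm N}(a,b)=\frac{b^2}{2a}-\frac12\log a.
$$

This is the cumulant function of the normal family with mean $z$ and precision $a$, so $D_{\varphi_{\mathrm N}}$ is a Kullback–Leibler divergence. The maps $(a,z)\mapsto(a/\lambda^2,\lambda z+\nu)$, with $\lambda>0$ and $\nu\in\mathbb R$, are linear in $(a,b)$, act transitively, and preserve $D_{\varphi_{\mathrm N}}$. Hence the minimax error does not depend on the starting point.

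**Example 2 (A Cantor-type kernel).** For a sign sequence $\omega\in\{\pm1\}^{\mathbb N}$, set

$$
c_l=\sum_{i=1}^l\omega_i4^{-i},\quad I_l=\{|z-c_l|\le\tfrac34 4^{-l}\},\quad J_l=\{|z-c_l|\le\tfrac12 4^{-l}\},\quad A_l=I_l\setminus J_l.
$$

Then $|c_k-c_l|\le4^{-l}/3$ for $k\ge l$, and $I_{l+1}\subset J_l$. The $2^l$ possible intervals $I_l$ are disjoint.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-3/4,3/4]$. Let $\chi_l(z)=\chi(4^l(z-c_l))$, and let $S_l$ be the sum of the $2^l$ possible functions $\chi_l$. Call a positive nonincreasing sequence $v=(v_l)_{l\ge0}$ *admissible* if it is constant or satisfies $v_l\le1/l!$ for all $l$. For such a sequence, define

$$
W_v=v_0-\sum_{l\ge1}(v_{l-1}-v_l)S_l.
$$

Every differentiated series converges uniformly, so $W_v$ is smooth. Since $1\ge S_1\ge S_2\ge\cdots$, the value $W_v(z)$ is a convex combination of $v_0,v_1,\dots$ and $\lim v_l$, with weights independent of $v$. Moreover,

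$$
W_v\le v_l\ \text{ on }J_l,\qquad W_v\ge v_l\ \text{ on }A_l,\qquad W_v=v_0\ \text{ outside }[-\tfrac12,\tfrac12].\tag{4}
$$

Let $\varphi_*$ be the kernel (3) with

$$
\Phi''=W_w,\qquad w_l=\frac1{l!},\qquad \eta(a)=\frac1{\log(16+a)\,\log\log(16+a)}.
$$

The function $\Phi''$ vanishes only on a Cantor set, so $\Phi$ is strictly convex. Example 1 also satisfies $\Phi''=W_w$, with $w_l\equiv1$.

The next lemma explains the use of (3). Define

$$
U(x)=-\min_{a>0}\{ae^{-x}+\Gamma(a)\}.
$$

The minimizer $a(x)$ solves $a/\eta(a)=e^x$, and $U'(x)=\eta(a(x))$. Thus $U$ is increasing and concave. We have $U'\equiv1/2$ in Example 1. In Example 2, $\log a(x)\sim x$ and $U'(x)\sim1/(x\log x)$ as $x\to\infty$.

**Lemma 2 (Lifting).** *Let $h$ be smooth, convex and coercive on $\mathbb R$, with $\min h=h(u)=\tau>0$. Suppose that $q=\Phi-h$ is convex. Then $f(a,b)=ah(z)+\Gamma(a)$ belongs to $\mathcal F(\varphi)$, its minimum is $-U(-\log\tau)$, and*

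$$
R_f(a,b)\ge U\big(-\log\{\tau+D_q(u,z)\}\big)-U\big(-\log h(z)\big).
$$

In Example 1, this $f$ is the averaged negative Gaussian log-likelihood of a one-parameter nonlinear regression with unknown precision $a$ and mean squared residual $2h(z)$.

## 3. Minimax analysis

### 3.1. Exact optimality of the universal rate

**Theorem 1.** *For the kernel $\varphi_*$ and any $\rho,B>0$, the following hold.*

*(i) For every $T\ge0$,*

$$
\sup_{\beta^{(0)}\in\Omega}\mathcal E_T(\rho\varphi_*,\beta^{(0)},B)=\frac{B}{T+1}.
$$

*For any fixed $\mu\in(0,1)$, this remains true when the objectives must also satisfy $\Delta_f\ge\mu\rho D_{\varphi_*}$.*

*(ii) For the fixed starting point $\beta^{(0)}=(1,1/3)$,*

$$
\lim_{T\to\infty}T\,\mathcal E_T(\rho\varphi_*,\beta^{(0)},B)=B.
$$

Thus momentum, line search, higher derivatives and cutting planes cannot improve (2) on this class, even by a constant factor. In (i), the relative condition number may be arbitrarily close to one. In (ii), nothing in the problem class changes with $T$.

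The second variable is essential.

**Proposition 1.** *For every kernel $\varphi$ on an interval, every starting point, all $\rho,B>0$ and all $T\ge1$,*

$$
\mathcal E_T(\rho\varphi,\beta^{(0)},B)\le2^{1-T}B.
$$

The proof uses bisection with function values, as in the Euclidean analysis of [6], on a grid adapted to the kernel.

### 3.2. The normal family

The kernel $\varphi_*$ is designed for Theorem 1, but a polynomial lower bound already holds for a standard statistical kernel.

**Theorem 2.** *Write $\mathcal E_T=\mathcal E_T(\rho\varphi_{\mathrm N},\beta^{(0)},B)$. For every starting point, all $\rho,B>0$ and all $T\ge1$,*

$$
\mathcal E_T\ge c\min\Big\{\frac BT,\frac{B^2}{\rho T^2}\Big\}.
$$

*If $B\ge\rho$, then also*

$$
\mathcal E_T\le C\min\Big\{\frac BT,\frac{B^2\log^2(eT)}{\rho T^2}\Big\}.
$$

*For each fixed $T$, $\liminf_{B/\rho\to\infty}\mathcal E_T/B\ge1/(2T+1)$.*

For this kernel, mirror descent is therefore rate optimal as long as $T\le B/\rho$. When $B/\rho\to\infty$ with $T$ fixed, its guarantee is within a factor of two of the best possible.

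**Remark 1 (Gap and distance).** These results are consistent with the linear rates of [17, Proposition 2] and of cutting-plane methods. Those rates involve a distance from the start to the minimizer, which the gap need not control polynomially. In the hard instances for Theorem 2, the optimal precision is exponentially large in $T$ relative to the initial one.

## 4. Two obstructions for nondifferentiable auxiliary functions

Now let $f$ and $\psi$ be finite convex functions on $\mathbb R^p$, and let $\beta^o$ minimize $f$. For differentiable $\psi$, [17, Proposition 1] gives $f(\beta^{(T)})-f(\beta^o)=O(1/T)$. Under the comparison condition

$$
2\bar\Delta_f\ge\varepsilon\Delta_\psi,\qquad\varepsilon>0,\tag{5}
$$

[17, Proposition 2(ii)] gives linear convergence with factor $1/(1+\varepsilon)$. Condition (5) holds whenever $f-\varepsilon\psi$ is convex.

**Theorem 3.** *Consider iteration (1).*

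*(i) Suppose that $\psi$ is the sum of a differentiable convex function and a separable convex function, and that (5) holds. Then*

$$
f(\beta^{(T+1)})-f(\beta^o)\le\Delta_\psi(\beta^o,\beta^{(T)})\le\varepsilon^{-T}\Delta_\psi(\beta^o,\beta^{(0)}).
$$

*(ii) Let $\psi=\|\cdot\|_1+\|\cdot\|_2^2/2$ on $\mathbb R^3$. For every $\varepsilon\in(0,1)$, there are a starting point and an $f$ with $f-\varepsilon\psi$ convex such that the iterates are unique and converge to a point that does not minimize $f$.*

*(iii) For every $\varepsilon>0$, there are a starting point and a convex piecewise quadratic $\psi$ on $\mathbb R^2$, attaining its minimum, such that the same failure occurs for $f=\varepsilon\psi$.*

Parts (i) and (ii) place the threshold for separable functions at $\varepsilon=1$. Part (i) is a short variant of the argument in [17], and (ii) shows that its restriction is needed. By (iii), no value of $\varepsilon$ suffices for general convex $\psi$.

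**Remark 2 (The choice of subgradient).** The classical nonsmooth Bregman iteration [12, 15] carries a subgradient of $\psi$ from one step to the next and retains the $O(1/T)$ function-value bound. A GBF chooses the subgradient anew through the directional derivative, and this causes the failures above. They resemble the jamming of nonsmooth steepest descent [19]. DC iterations are also known to approach points that are not directionally stationary [16]. Here that happens for a convex objective, although every step uses the best subgradient.

## 5. Summary

The universal bound $B/(T+1)$ is exactly minimax optimal for a fixed kernel in two variables, even over convex objectives. An exponential improvement is available in one variable. The convergence theory for convex objectives depends on differentiability of the auxiliary function in an essential way.

Some questions remain. The kernel $\varphi_*$ is specially constructed, and its Hessian is singular on a null set. For the normal kernel, we have not found the exact constant or removed the logarithms. Theorem 3 does not settle convergence for separable $\psi$ at $\varepsilon=1$.

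## Appendix A. Proofs

Dividing $f$ and $B$ by $\rho$, we assume $\rho=1$ throughout.

### A.1. Proofs of Lemmas 1 and 2

The function $g(\cdot;\beta)$ differs from $\varphi$ by an affine function, equals $f(\beta)$ at $\beta$, and has zero gradient at $\beta^+$. Hence $R_f(\beta)=D_\varphi(\beta,\beta^+)$. Both $G_f(\beta)$ and $f(\beta)-f(\beta^+)$ equal $R_f(\beta)+D_\psi(\beta^+,\beta)$, and the last term is nonnegative. This proves Lemma 1.

For Lemma 2, the perspectives $ah(z)$ and $\psi=aq(z)$ are convex. The sublevel sets of $f$ are compact because $h$ is coercive and $\tau a+\Gamma(a)\to\infty$ as $a\to0$ or $a\to\infty$. Direct differentiation gives $D_\psi(\beta',\beta)=a'D_q(z',z)$, so

$$
g(\beta';\beta)=a'\{h(z')+D_q(z',z)\}+\Gamma(a').\tag{A.1}
$$

Set $z'=u$, minimize over $a'$, and use $f(\beta)\ge-U(-\log h(z))$. The value of $\min f$ follows from the definition of $U$. ∎

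### A.2. Two auxiliary lemmas

This subsection covers both examples, so $\Phi''=W_w$ with $w_l\equiv1$ or $w_l=1/l!$. Put

$$
x_l=\log(16^l/w_l),\qquad C_0=\tfrac32\|\chi''\|_\infty+2\|\chi'\|_\infty\ge8.
$$

The *depth* of $z$ along $\omega$ is the number of $l\ge1$ with $z\in I_l$.

Fix integers $0\le m<N$ and a nondecreasing integer function $k(l)>l$, defined for $l\ge m$. Fix $\xi\le1/4$ and an admissible sequence $v$ with

$$
v_l\le\xi w_l\quad(l\ge0),\qquad v_l\ge C_0\,4^{l-k(l-1)}w_{k(l-1)}\quad(l>m).\tag{A.2}
$$

Take $\omega_1=\dots=\omega_m=1$, and put $u=c_N$ and $\tau=v_N16^{-N}/6$. Let $H$ be a fixed function with $H''=W_w-W_v$, and let $L_l$ be its tangent line at $c_{\min\{k(l),N\}}$. Define

$$
h=\tau+H-L_m-\sum_{l=m+1}^N\chi_l\,(L_l-L_{l-1}),\qquad q=\Phi-h,\qquad f=ah(z)+\Gamma(a).\tag{A.3}
$$

Neither $\tau$ nor $H$ depends on $\omega$.

**Lemma A.1.** *(a) We have $(1-2\xi)\Phi''\le h''\le\Phi''$, $\min h=h(u)=\tau$, and $h(1/3)\le e^{-x_m}$.*

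*(b) Let $z$ have depth $d<N$. Then $\tau\le\xi(z-u)^2$. If*

$$
x\ge x_{d+1}+10,\qquad 0\le\Lambda\le\log\big(w_{d+1}/v_{(d-1)_+}\big)-9,
$$

*then $\tau+D_q(u,z)\le e^{-\Lambda}h(z)$, and $R_f(a,az)\ge U(x+\Lambda)-U(x)$ for every $a>0$.*

*Proof.* (a) Fix $m<l\le N$ and write $k=k(l-1)\ge l$. If $k\ge N$, then $L_l=L_{l-1}$. Otherwise,

$$
(L_l-L_{l-1})(z)=\int_{c_k}^{c_{\min\{k(l),N\}}}H''(s)(z-s)\,ds.
$$

The interval of integration has length at most $4^{-k}$ and lies in $J_k\subset I_l$. On it, $0\le H''\le w_k$. Thus $L_l-L_{l-1}$ has slope at most $w_k4^{-k}$ in absolute value, and is bounded on $I_l$ by $\frac32w_k4^{-k-l}$.

The second derivative of $\chi_l(L_l-L_{l-1})$ vanishes outside $A_l$. By (A.2) and (4), its absolute value on $A_l$ is at most $C_04^{l-k}w_k\le v_l\le W_v$. The sets $A_l$ are disjoint, so

$$
0\le q''\le2W_v\le2\xi\Phi''.\tag{A.4}
$$

Near $u$ all cutoffs in (A.3) equal one, and $h=\tau+H-L_N$. Hence $h(u)=\tau$ and $h'(u)=0$. Both $u$ and $1/3$ are within $4^{-m}/3$ of $c_m$, and $h''\le w_m$ between them. Therefore $h(1/3)\le\tau+\frac29e^{-x_m}\le e^{-x_m}$. Since $h''\ge1/2$ outside $[-1/2,1/2]$, $h$ is coercive and Lemma 2 applies.

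(b) Since $z\notin I_{d+1}$, we have $|z-u|\ge\frac5{12}4^{-d-1}$. Thus

$$
(z-u)^2\ge16^{-d-1}/6,\qquad \tau\le v_N(z-u)^2\le\xi(z-u)^2.\tag{A.5}
$$

The segment between $u$ and $z$ contains a component of $A_{d+1}$, of length $4^{-d-2}$. By (4),

$$
D_\Phi(z,u)=\int_u^z(z-s)\Phi''(s)\,ds\ge w_{d+1}16^{-d}/512.
$$

If $|z-u|\le\frac324^{-d}$, which always holds for $d\ge1$, this is at least $w_{d+1}(z-u)^2/1152$. Otherwise $d=0$ and $|z-u|>3/2$. Then $\Phi''=1$ on the third of the segment nearest to $z$, and $D_\Phi(z,u)\ge(z-u)^2/18$. In both cases,

$$
h(z)\ge\tfrac12D_\Phi(z,u)\ge w_{d+1}(z-u)^2/2304=:e^{-y}.
$$

By (A.5), $y\le x_{d+1}+\log13824\le x$.

On the segment, (4) and (A.4) give $q''\le2v_{(d-1)_+}$. Since $4608<e^9$,

$$
\tau+D_q(u,z)\le2v_{(d-1)_+}(z-u)^2\le e^{-y-\Lambda}.
$$

Lemma 2 and the concavity of $U$ now give $R_f\ge U(y+\Lambda)-U(y)\ge U(x+\Lambda)-U(x)$. ∎

Next let the signs $\omega_l$, $l>m$, be independent and fair. Run a $T$-query algorithm on an objective whose value and derivatives at $(a,b)$ depend on $\omega$ only through those of $h$ at $b/a$. Let $z_t$ be the $z$-coordinate of $\gamma^{(t)}$ and $d_t$ its depth. Define

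$$
r_0=m,\qquad r_{t+1}=k(\max\{r_t,d_t\}),\qquad Y_t=(d_t-r_t)_+.
$$

**Lemma A.2.** *For every $M>1$, the event $\sum_{t=0}^TY_t<M(T+1)$ has probability at least $1-1/M$.*

*Proof.* Condition on the random seed, and let $\mathcal G_l=\sigma(\omega_1,\dots,\omega_l)$. We show by induction that $r_t$ is an almost surely finite stopping time and that $\gamma^{(0)},\dots,\gamma^{(t)}$ and the first $t$ answers are $\mathcal G_{r_t}$-measurable. This is clear for $t=0$.

Given $\mathcal G_{r_t}$, the later signs are independent and fair. For $j\ge1$, the intervals at level $r_t+j$ are disjoint, so at most one choice of the next $j$ signs gives $d_t\ge r_t+j$. Hence $\mathbb P(Y_t\ge j)\le2^{-j}$ and $\mathbb EY_t\le1$.

The first $l>r_t$ with $z_t\notin I_l$ is a stopping time, equal to $\max\{r_t,d_t\}+1$. The number $r_{t+1}$ is a function of it and is no smaller, so it is also a stopping time. Near $z_t$, all cutoffs with $l>d_t$ vanish. By (A.3), the answer at $\gamma^{(t)}$ is therefore determined by the first $r_{t+1}$ signs. This completes the induction, and Markov's inequality gives the claim. ∎

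### A.3. Proof of Theorem 1

By (2), only the lower bounds need proof. Fix an integer $M\ge2$ and put

$$
\zeta=(1-1/M)B/(T+1).
$$

For (i), keep $T$ fixed and let $m\to\infty$. For (ii), take $m=T\to\infty$.

*Step 1: parameters.* Write $U_l=U(x_l)$. We have $x_l\sim l\log l$ and $x_{l+1}-x_l=\log(16(l+1))$. Consequently $U_l\uparrow\infty$, and

$$
\vartheta:=\sup_{l\ge m}(U_{l+1}-U_l)=O\Big(\frac1{m\log m}\Big)=o(\zeta)
$$

in both regimes. For $l\ge m$, let $k(l)$ be the least $k$ with $U_k\ge U_l+\zeta$. For large $m$,

$$
k(l)\ge l+5,\qquad \zeta\le U_{k(l)}-U_l\le\zeta+\vartheta.\tag{A.6}
$$

The sequence $v_l=C_0w_{k(\max\{l-1,m\})}$ is then admissible and satisfies (A.2) with $\xi=C_0/m$. Let $N$ be the least index with

$$
U_N\ge U_m+T\zeta+(M+1)(T+1)\vartheta,
$$

and define $f$ by (A.3). Since $k(N)\ge N+1$, we have $\tau\ge e^{-x_{k(N)}}$. Lemma 2 and (A.6) give

$$
\min f\ge-U_{k(N)}\ge-U_m-(T+1)\{\zeta+(M+3)\vartheta\}.\tag{A.7}
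$$

*Step 2: the error is large at every depth $d<N$.* Put $j=\max\{d-2,m\}$. Then $d+1\le j+3$ and $v_{(d-1)_+}=C_0w_{k(j)}$. Once $\log m\ge10+\log C_0$, Lemma A.1(b) applies with

$$
x=x_{j+4},\qquad \Lambda=\log(w_{j+4}/w_{k(j)})\ge\log2.
$$

Let $\kappa=\log m/\log(16m)$. Since $\log i\ge\kappa\log(16i)$ for $i\ge m$, we have $\Lambda\ge\kappa(x_{k(j)}-x_{j+4})$. The concavity of $U$ yields

$$
R_f(a,az)\ge\kappa(U_{k(j)}-U_{j+4})\ge\kappa(\zeta-4\vartheta)=(1-o(1))\zeta,\tag{A.8}
$$

uniformly in $a>0$ and in $z$ of depth less than $N$.

*Step 3: the algorithm does not reach depth $N$.* By (A.6), $U_{r_{t+1}}\le U_{r_t}+\vartheta Y_t+\zeta+\vartheta$. Also $U_{d_t}\le U_{r_t}+\vartheta Y_t$. On the event of Lemma A.2, for all $t\le T$,

$$
U_{d_t}\le U_m+T(\zeta+\vartheta)+\vartheta\sum_{s=0}^TY_s<U_N.
$$

So for every algorithm, the expected minimum error, averaged over $\omega$, is at least

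$$
(1-1/M)(1-o(1))\zeta.\tag{A.9}
$$

*Step 4: proof of (i).* Let $\bar a=a(x_m)$ and $\beta^{(0)}=(\bar a,\bar a/3)$, which is independent of $\omega$. Lemma A.1(a) gives $f(\beta^{(0)})\le-U_m$. By (A.7), the gap is at most $(1-1/M)B+o(1)$, and hence at most $B$ for large $m$. Moreover, $f-(1-2\xi)\varphi_*$ is convex and $\xi\to0$. Letting $m\to\infty$ and then $M\to\infty$ in (A.9) proves (i).

*Step 5: proof of (ii).* We modify $\Gamma$ so that moving from $a=1$ to $a=\bar a$ uses a negligible part of the gap, while the error stays large along the way.

Choose a smooth function $\sigma$ with $\sigma(s)=s$ for $0<s\le1$ and

$$
\frac1{2\sqrt s}\le\sigma'(s)\le\min\Big\{1,\frac2{\sqrt s}\Big\}\qquad(s\ge1).
$$

Then $\sqrt s\le\sigma(s)\le4\sqrt s$ for $s\ge1$. For large $T$, define $a_1$ by $\eta(a_1)=4\zeta$. Put $\tilde\eta=4\zeta\,\sigma(\eta/(4\zeta))$. Define $\tilde\Gamma$ by $\tilde\Gamma'=-\tilde\eta/a$ and $\tilde\Gamma=\Gamma$ on $[a_1,\infty)$.

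Both $\tilde\eta$ and $\eta-\tilde\eta$ are nonnegative and nonincreasing, so $\tilde\Gamma$ and $\Gamma-\tilde\Gamma$ are convex. As in Lemma 2,

$$
\tilde f=ah(z)+\tilde\Gamma(a)\in\mathcal F(\varphi_*).
$$

Since $\eta(\bar a)=U'(x_m)=o(\zeta)$, we have $\bar a>a_1$ for large $T$. The minimizer of $f$ has first coordinate at least $\bar a$. It is therefore a local, and so a global, minimizer of $\tilde f$. Thus $\min\tilde f=\min f$.

We check that the bound (A.8) holds for $\tilde f$. For $a\ge a_1$, the two objectives have the same value and gradient, hence the same surrogate. For $a<a_1$, the calculation giving (A.1) yields

$$
g(\beta';\beta)=a'\{h(z')+D_q(z',z)\}+\tilde\Gamma(a)+\tilde\Gamma'(a)(a'-a)+D_\Gamma(a',a).
$$

Take $z'=u$ and $a'=(1+\theta)a$, where $\theta=\tilde\eta(a)/(2\eta(a))\le1/2$. By Step 2 and Lemma A.1(b), $\tau+D_q(u,z)\le h(z)/2$. Differentiation shows that $-a\eta'(a)\le\eta(a)$. Hence $\Gamma''\le2\eta(a)/a^2$ on $[a,a']$, and $D_\Gamma(a',a)\le\eta(a)\theta^2$. Therefore

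$$
R_{\tilde f}(\beta)\ge\theta\tilde\eta(a)-\theta^2\eta(a)=\frac{\tilde\eta(a)^2}{4\eta(a)}\ge\zeta.
$$

Lemma A.2 applies to $\tilde f$, so (A.9) holds for it as well.

It remains to bound the gap at $(1,1/3)$. Since $-U_m\ge\Gamma(\bar a)=\tilde\Gamma(\bar a)$,

$$
\tilde f(1,1/3)+U_m\le e^{-x_m}+\int_0^{\log\bar a}\tilde\eta(e^y)\,dy.
$$

We have $\tilde\eta\le\min\{\eta,8\sqrt{\zeta\eta}\}$ and $\eta\le1$, and $\eta(e^y)\le1/(y\log y)$ for $y\ge3$. The integral over $[0,T]$ is therefore $O(\sqrt{\zeta T/\log T})=o(1)$. Since $\log\bar a\sim T\log T$, the remaining integral is at most

$$
\log\frac{\log\log\bar a}{\log T}=o(1).
$$

By (A.7), the gap is at most $(1-1/M)B+o(1)\le B$ for large $T$. Thus $\liminf_TT\mathcal E_T\ge(1-1/M)^2B$. Letting $M\to\infty$ proves (ii). ∎

### A.4. Proof of Proposition 1

Let $n=2^{T-1}$ and $\zeta>B/n$. Query $y_0=\beta^{(0)}$. After a reflection, assume $f'(y_0)\le0$. As long as a solution exists, define $y_{i+1}>y_i$ by $D_\varphi(y_i,y_{i+1})=\zeta$. This uses no queries. Note that $D_\varphi(y_i,y)$ is continuous and increasing in $y>y_i$.

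Call $i$ *good* if $y_i$ exists, $f'(y_i)\le0$, and $f(y_i)\le f(y_0)-i\zeta$. Index $0$ is good and index $n$ is not. With $T-1$ further queries, bisection finds a good $i$ such that $i+1$ is not good.

Suppose that $y_{i+1}$ does not exist or that $f'(y_{i+1})>0$. Then $f$ has a minimizer $y^o\ge y_i$ with $D_\varphi(y_i,y^o)\le\zeta$. By Lemma 1,

$$
G_f(y_i)\le f(y_i)-f(y^o)=D_f(y_i,y^o)\le\zeta.
$$

Otherwise $f$ is nonincreasing on $[y_i,y_{i+1}]$, and $f(y_i)-f(y_{i+1})<\zeta$. Write $g=g(\cdot;y_i)$. If $y_i^+>y_{i+1}$, then $g'(y_{i+1})<0$, and

$$
f(y_i)-f(y_{i+1})\ge g(y_i)-g(y_{i+1})\ge D_\varphi(y_i,y_{i+1})=\zeta,
$$

a contradiction. So $y_i^+\in[y_i,y_{i+1}]$ and $G_f(y_i)<\zeta$. Let $\zeta\downarrow B/n$. ∎

### A.5. Proof of Theorem 2

*Lower bounds.* By Example 1, we may take $\beta^{(0)}=(1/2,1/6)$. For integers $K$ and $M\ge2$, use (A.3) with

$$
m=0,\qquad k(l)=l+K,\qquad v_l\equiv\xi=C_04^{1-K},\qquad N=TK+M(T+1).
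$$

Condition (A.2) holds, with $\xi\le1/4$, for $K$ above a universal constant. Since $U'\equiv1/2$ and $a(0)=1/2$, Lemmas 2 and A.1 give

$$
f(\beta^{(0)})-\min f\le\tfrac12\log(1/\tau)\le\{(2T+1)K+2M(T+1)\}\log2.\tag{A.10}
$$

They also give $R_f\ge K\log2-C$ at every depth less than $N$. On the event of Lemma A.2, $d_t\le TK+\sum_sY_s<N$ for all $t\le T$.

Choose the largest $K$ for which the right side of (A.10) is at most $B$. Letting $B\to\infty$ and then $M\to\infty$ proves the last assertion of the theorem.

Now take $M=2$. There are universal constants $K_0,C_1$ such that, for $K\ge K_0$, the gap is at most $C_1KT$, and $R_f\ge cK$ at every depth less than $N$. If $B\ge C_1K_0T$, the choice $K=\lfloor B/(C_1T)\rfloor$ gives $\mathcal E_T\ge cB/T$.

If $B<C_1K_0T$, take $K=K_0$ and use the objective $\mu f$, with $\mu=B/(C_1K_0T)<1$. It belongs to $\mathcal F(\varphi_{\mathrm N})$ and has gap at most $B$. Also,

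$$
R_{\mu f}(\beta)=\max_{\beta'}\{\mu\langle\nabla f(\beta),\beta-\beta'\rangle-D_{\varphi_{\mathrm N}}(\beta',\beta)\}.
$$

At depth less than $N$, Lemma A.1 gives $h'(z)^2\ge(z-u)^2/4\ge h(z)/4$. Optimizing over $b'$ with $a'=a$ yields

$$
R_{\mu f}\ge\mu^2ah'(z)^2/2\ge\mu^2ah(z)/8.
$$

For $\beta'=(1+\theta)\beta$ with $\theta\ge0$, the divergence is at most $\theta^2/4$, and $\langle\nabla f(\beta),\beta\rangle=ah(z)-1/2$. This yields $R_{\mu f}\ge\mu^2(1/2-ah(z))_+^2$. One of the two bounds is at least $\mu^2/32$. Hence $\mathcal E_T\ge cB^2/T^2$.

*Upper bound.* We use the center-of-gravity method [3, Theorem 2.1]. For a convex function on a planar convex body, the best of its first $n$ queried points has excess value at most $(1-1/e)^{n/2}$ times the oscillation of the function. Its first query is the centroid.

Let $B\ge1$ and $\lambda=C_2B\log(eT)/T$, with $C_2$ large. If $\lambda$ exceeds a small universal constant $\lambda_0$, the claim follows from (2). Assume $\lambda\le\lambda_0$.

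By the invariance in Example 1, each point is the origin of an affine coordinate system in which the closed unit disc lies in $\Omega$ and $c_1I\preceq\nabla^2\varphi_{\mathrm N}\preceq I$ on that disc. Here $c_1>0$ is universal.

The algorithm works in stages, the first centered at $\beta^{(0)}$. In the current coordinates, it minimizes $F(y)=f(y)+\lambda\|y\|^2$ over the disc. The gap at the center is at most $B$, so $\|\nabla f(0)\|\le B+1/2$, and $F$ has oscillation at most $CB$. Since $B\le T$ and $\lambda\ge1/T$, at most $C\log(eT)$ queries find $y$ with

$$
F(y)\le F(0),\qquad F(y)\le\min_{\|y'\|\le1}F(y')+\lambda^2.
$$

If $f(y)\le f(0)-\lambda/4$, the next stage is centered at $y$. Otherwise the algorithm stops. There are at most $5B/\lambda$ stages, so at most $T$ queries are used when $C_2$ is large.

At the last stage, $\lambda\|y\|^2\le f(0)-f(y)<\lambda/4$, so $\|y\|<1/2$. Since $\nabla^2F\preceq3I$, a step of length $\lambda$ against the gradient shows that $\|\nabla F(y)\|\le5\lambda/2$. Thus $\|\nabla f(y)\|\le4\lambda$. On the disc,

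$$
g(y';y)-f(y)\ge-4\lambda\|y'-y\|+\tfrac{c_1}2\|y'-y\|^2.
$$

If $8\lambda_0/c_1<1/2$, convexity of $g$ gives $\|y^+-y\|\le8\lambda/c_1$. Therefore $G_f(y)\le\langle\nabla f(y),y-y^+\rangle\le32\lambda^2/c_1$. ∎

### A.6. Proof of Theorem 3

**(i)** For a convex function of one variable, the GBF centered at $\gamma$ is convex on each side of $\gamma$ and has zero one-sided derivatives there. It is therefore convex. Hence $Q=\Delta_\psi(\cdot,\beta^{(t)})$ is convex and nonnegative. Write $\beta=\beta^{(t+1)}$. By (5) and the optimality of $\beta^o$ and $\beta$,

$$
\varepsilon\Delta_\psi(\beta^o,\beta)\le2\bar\Delta_f(\beta^o,\beta)\le-\delta f(\beta;\beta^o-\beta)\le\delta Q(\beta;\beta^o-\beta)\le Q(\beta^o).
$$

Comparing surrogate values also gives $f(\beta)\le f(\beta^o)+Q(\beta^o)$. Both claims follow.

**(ii)** Let $i(t)=1$ for even $t$ and $i(t)=2$ for odd $t$. With $e_1,e_2,e_3$ the standard basis, set

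$$
s_t=(2+\varepsilon)^{-t},\qquad \alpha_t=s_t^2/48,\qquad \beta^{(t)}=\alpha_te_{i(t)}+s_te_3.
$$

Define the affine functions

$$
\ell_t(\beta)=(2+2\varepsilon)\beta_{i(t+1)}-(1+\varepsilon)\alpha_t(\beta_{i(t)}-\alpha_t)+s_t\beta_3-s_t^2/2.
$$

Their coefficients are bounded, so $F=\sup_{t\ge0}\ell_t$ is finite and convex. Put

$$
f(\beta)=F(\beta)+\varepsilon\{\psi(\beta)-\beta_1-\beta_2-\beta_3\}.
$$

Then $f-\varepsilon\psi$ is convex.

We have $\ell_t(\beta^{(t)})=s_t^2/2$. For $k\ne t$, write $s=\max\{s_k,s_t\}$. Then

$$
\ell_k(\beta^{(t)})-s_t^2/2\le4\alpha_t+2\alpha_k^2-(s_t-s_k)^2/2\le s^2/8-s^2/8=0.
$$

Thus $\ell_t$ is active at $\beta^{(t)}$.

With $i=i(t)$ and $i'=i(t+1)$, the surrogate at $\beta^{(t)}$ is the strongly convex function

$$
F(\beta)+\tfrac\varepsilon2\|\beta\|^2+\tfrac12\|\beta-\beta^{(t)}\|^2+(2+2\varepsilon)\{(\beta_i)_-+(\beta_3)_-\}+2\varepsilon(\beta_{i'})_-.
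$$

At $\beta^{(t+1)}$, the gradients of $\ell_{t+1}$ and of the two quadratic terms sum to $(2+2\varepsilon-\alpha_t)e_i$. A subgradient of $(2+2\varepsilon)(\beta_i)_-$ at $\beta_i=0$ cancels this vector. So $\beta^{(t+1)}$ is the unique minimizer, and the displayed sequence is the sequence of iterates.

The iterates converge to $0$, and $f(0)=\lim f(\beta^{(t)})=0$. For $0<r\le1$, every $\ell_t$ is at most $-(2+2\varepsilon)r$ at $(-r,-r,0)$. Hence

$$
f(-r,-r,0)\le-2(1-\varepsilon)r+\varepsilon r^2,
$$

which is negative for $r=1-\varepsilon$.

**(iii)** Let $\lambda=1+\varepsilon$ and $A=2\lambda+1$. Write $\beta=(s,y)$ and $r=y-s^2$. For a small $\nu\in(0,1)$, define

$$
\psi_1=2\lambda r+As^2,\qquad \psi_2=r+As^2,\qquad \psi_3=\frac r{2\lambda}+(A-\nu)s^2.
$$

Each is a convex quadratic in $(s,y)$. Let $\psi=\max\{\psi_1,\psi_2,\psi_3,-1\}$, which attains its minimum $-1$ at $(0,-2\lambda)$.

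At $(s_0,s_0^2)$ with $s_0\ne0$, exactly $\psi_1$ and $\psi_2$ are active. Their tangent planes are $\psi_1-(s-s_0)^2$ and $\psi_2-2\lambda(s-s_0)^2$. For $f=\varepsilon\psi$, the surrogate is therefore $\min\{g_1,g_2\}$, where

$$
g_1=\lambda\psi-\psi_1+(s-s_0)^2,\qquad g_2=\lambda\psi-\psi_2+2\lambda(s-s_0)^2.
$$

Since $\psi\ge\max\{\psi_1,\psi_2\}$,

$$
g_1\ge\varepsilon As^2+(s-s_0)^2+\max\{2\lambda\varepsilon r,-\lambda r\},
$$

with equality when $r=0$. So $g_1$ has the unique minimizer $r=0$, $s=s_0/(1+\varepsilon A)$, with value $s_0^2/\{(\varepsilon A)^{-1}+1\}$.

A convex combination of $\psi_2$ and $\psi_3$ has coefficient $1/\lambda$ on $r$. Hence $\lambda\psi\ge r+\lambda(A-\nu)s^2$. For small $\nu$,

$$
g_2\ge(\varepsilon A-\lambda\nu)s^2+2\lambda(s-s_0)^2\ge\frac{s_0^2}{(\varepsilon A-\lambda\nu)^{-1}+(2\lambda)^{-1}}.
$$

For sufficiently small $\nu$, depending only on $\varepsilon$, this exceeds $\min g_1$. Starting from $(1,1)$, the iterates are thus uniquely given by $(s_t,s_t^2)$ with $s_t=(1+\varepsilon A)^{-t}$. They converge to the origin, where $f=0>-\varepsilon=\min f$. ∎
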